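# The rank of tilted and disjunctive inequalities for separable concave constraints with indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far cutting planes can convexify a nonconvex set without spatial branching. Our sets consist of linear constraints on $n$ bounded variables $x_i$, binary indicator variables, and concave constraints $t_i\ge f_i(x_i)$, where the $t_i$ appear in no other constraint. Lim, Linderoth and Luedtke gave a closed-form rule that tilts inequalities for the mixed-integer linear part into inequalities for the whole set. We prove that repeating this rule, starting from the convex hull of the mixed-integer linear part, yields the convex hull of the whole set in the limit, and we determine the rate. Call one pass through the variables a round. For small $\varepsilon$, the worst-case number of rounds needed to close all but a fraction $\varepsilon$ of the gap is $\log_2\log_2 n+\Theta(\varepsilon^{-2})$. The same holds for the stronger family of all cuts from two-term spatial disjunctions, and each summand is already needed for uncapacitated lot-sizing. With three-term disjunctions the number falls to $\Theta(\log\log n+\log(1/\varepsilon))$, and no larger fixed number of terms improves this order. If the $f_i$ are quadratic, $r$ rounds of tilting close at least the fraction $r/(r+1)$ of the gap, which is the best guarantee independent of $n$. All bounds count rounds, not individual cuts.

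**Mathematics Subject Classification** 90C11 · 90C26

## 1 Introduction

Two basic questions about a cutting-plane rule are whether its repeated use produces the convex hull, and how many rounds this takes. In mixed-integer linear programming much is known. For binary variables, one pass of disjunctive cuts through the variables is enough [1,2]. For general integer variables, split cuts may never finish [6], but they converge in the limit [8]. For continuous nonconvexities, solvers rely on spatial branching, and far less is known about what cuts can achieve alone.

We answer both questions for the main cutting-plane rules that apply to the set

$$
\mathcal X:=\{(x,z,t):\ x\in\mathcal P,\ (x,z)\in\mathcal Z,\ t_i\ge f_i(x_i)\text{ for }i\in[n]\}.
$$

Here $\mathcal P\subseteq\mathbb R^n$ is a polyhedron,

$$
\mathcal Z:=\{(x,z)\in\mathbb R^n\times\{0,1\}^n:\ \ell_iz_i\le x_i\le u_iz_i\text{ for }i\in[n]\},
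$$

and each $f_i:\mathbb R\to\mathbb R$ is concave. We assume that $f_i(0)=0$, $0\le\ell_i<u_i$ and $\mathcal X\ne\emptyset$. We write $\mathcal P\cap\mathcal Z$ for the set of $(x,z)\in\mathcal Z$ with $x\in\mathcal P$, and $\log$ for the logarithm to base 2. Linear optimization over $\mathcal X$ includes every separable concave minimization problem over a polytope, and in particular network flow and production planning with fixed charges and economies of scale.

Lim, Linderoth and Luedtke [13] showed that two valid inequalities that differ only in the coefficients of $(x_i,z_i)$ can be *tilted* into a valid inequality involving $t_i$. The new coefficients solve a $3\times3$ linear system. By tilting each index at most once, they obtained effective cuts for single node flow sets and for lot-sizing. A more expensive source of cuts is the *spatial disjunction*, which splits $[\ell_i,u_i]$ into subintervals and imposes the secant of $f_i$ on each. Two-term disjunctions of this kind underlie the cuts of Saxena, Bonami and Lee [17] and Belotti [4]; see also [9].

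We start from $\operatorname{conv}(\mathcal P\cap\mathcal Z)$ and the secant inequalities. A *round* treats the indices $1,\dots,n$ in turn and adds all cuts of the given family for each. For small $\varepsilon$, the worst-case number of rounds needed to close all but a fraction $\varepsilon$ of the gap is as follows.

| Family of cuts | Number of rounds |
|---|---|
| Tilted inequalities | $\log\log n+\Theta(\varepsilon^{-2})$ |
| Two-term spatial disjunctions | $\log\log n+\Theta(\varepsilon^{-2})$ |
| $k$-term spatial disjunctions, fixed $k\ge3$ | $\Theta(\log\log n+\log(1/\varepsilon))$ |

The upper bounds do not depend on $\mathcal P$, on the variable bounds, or on the slopes and curvature of the $f_i$. Thus the rule of [13] is complete in the limit, and in the worst case it is essentially as strong as all two-term disjunctive cuts together. A third term improves the dependence on $\varepsilon$ exponentially. This has no counterpart in branching, where a three-way split is just two binary splits.

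Convergence without branching is known for other operators, including successive convex relaxation [12] and several families of intersection cuts [5,16]. Kojima and Takeda [11] bound the number of successive convex relaxations in terms of the accuracy and of geometric and curvature parameters of the instance. We know of no earlier matching upper and lower bounds for tilted or spatial disjunctive cuts. Several of our tools have familiar origins. The quadratic case is a relative of Bernstein approximation, which de Klerk and Laurent [7] used to analyze relaxation hierarchies. Geometrically spaced breakpoints are standard in concave optimization [14]. Smoothing by two-sided exponential noise comes from online optimization [10]. Isolating an interval around the current point is also the idea behind adaptive partitioning [15].

Section 2 defines the closures and states the main theorem. Section 3 reduces tilting to a game in the plane and proves the upper bounds for it. Section 4 treats three-term disjunctions, and Sect. 5 proves the lower bounds. Section 6 shows that both obstacles to two-term cuts arise in lot-sizing. Section 7 concludes.

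## 2 Tilted and disjunctive closures

We replace $(x_i,z_i,t_i)$ by the linear coordinates

$$
p_i:=\frac{u_iz_i-x_i}{u_i-\ell_i},\qquad q_i:=\frac{x_i-\ell_iz_i}{u_i-\ell_i},\qquad \tau_i:=t_i-f_i(\ell_i)p_i-f_i(u_i)q_i .
$$

Then $p_i+q_i=z_i$, the variable bounds read $p_i,q_i\ge0$, and $\tau_i\ge0$ is the strengthened secant inequality of [13]. The height of $f_i$ above its secant is

$$
h_i(m):=f_i((1-m)\ell_i+mu_i)-(1-m)f_i(\ell_i)-mf_i(u_i),\qquad m\in[0,1].
$$

This function is concave and Lipschitz, and it vanishes at 0 and 1. We call $i$ *nonlinear* if $h_i\not\equiv0$, in which case $h_i>0$ on $(0,1)$.

The *homogenization* of $h_i$ is $H_i(p,q):=(p+q)h_i(q/(p+q))$, with $H_i(0,0):=0$. It is concave, positively homogeneous and nonnegative on $\mathbb R^2_+$, and hence nondecreasing. For $(x,z)\in\mathcal Z$, the constraint $t_i\ge f_i(x_i)$ reads $\tau_i\ge H_i(p_i,q_i)$. Our initial relaxation is

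$$
K^0:=\{(x,z,t):(x,z)\in\operatorname{conv}(\mathcal P\cap\mathcal Z),\ \tau\ge0\}.
$$

For a finite set $M\subset(0,1)$, let $H_i^M$ be the homogenization of the piecewise linear interpolant of $h_i$ on $M\cup\{0,1\}$. The spatial disjunction with breakpoints $M$ is the condition $\tau_i\ge H_i^M(p_i,q_i)$. A point satisfying it *obeys* $M$. For convex $K\subseteq K^0$, the $k$-term closure for index $i$ is

$$
\mathsf D^k_i(K):=\bigcap_{|M|\le k-1}\operatorname{conv}\{y\in K: y\text{ obeys }M\}.
$$

For a single breakpoint,

$$
H_i^{\{m\}}(p,q)=\min\{p/P,\ q/Q\},\quad\text{where }(P,Q):=\frac{(1-m,m)}{h_i(m)}\text{ and }H_i(P,Q)=1. \tag{1}
$$

In these coordinates, the tilting rule [13, Theorem 1] for a nonlinear index $i$ and numbers $A,B>0$ is

$$
s+Ap_i\ge\gamma,\quad s+Bq_i\ge\gamma\quad\Longrightarrow\quad s+\Delta_i(A,B)\,\tau_i\ge\gamma,\qquad \Delta_i(A,B):=\frac1{H_i(1/A,1/B)}. \tag{2}
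$$

Here $s$ is any linear expression. In the applications in [13] it does not involve $t_i$, but the rule does not require this. Indeed, $\min\{Ap,Bq\}=\Delta_i(A,B)H_i^{\{m\}}(p,q)$ for $m=A/(A+B)$. So the conclusion holds at every point that satisfies both premises and obeys $\{m\}$.

Let $\mathsf T_i(K)$ be the set of points of $K$ that satisfy all inequalities obtained by (2) from premises valid for $K$. If $i$ is not nonlinear, put $\mathsf T_i(K):=K$. A *step* applies one operator, and a *round* applies the operators for $i=1,\dots,n$ in turn. Let $T^r$ and $D^{k,r}$ be the results of $r$ rounds applied to $K^0$. For $k\ge2$,

$$
\operatorname{conv}(\mathcal X)\subseteq D^{k+1,r}\subseteq D^{k,r}\subseteq T^r\subseteq K^0 .
$$

*Example:* Let $h_i(m)=m(1-m)$, so that $\Delta_i(A,B)=A+B$. Suppose that $s+q_i\ge\gamma$, $s+(p_i+q_i)/4\ge\gamma$ and $s+p_i\ge\gamma$ are valid. Tilting the first and third gives $s+2\tau_i\ge\gamma$. Tilting the two adjacent pairs instead gives $s+\tau_i+q_i/4\ge\gamma$ and $s+\tau_i+p_i/4\ge\gamma$. A second tilt of the same index now gives the stronger inequality $s+\frac32\tau_i\ge\gamma$.

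Consider a linear objective that is bounded below on $\mathcal X$. Let $\zeta^*$ and $\zeta^0$ be its minima over $\mathcal X$ and $K^0$, and suppose that $\zeta^*>\zeta^0$. If its infimum over $K$ is $\zeta$, then $K$ *leaves* the fraction $(\zeta^*-\zeta)/(\zeta^*-\zeta^0)$ of the gap. We say that $K$ has *error at most* $\varepsilon$ if it leaves at most $\varepsilon$ for every such objective.

Let $R_T(n,\varepsilon)$ be the least $r$ such that $T^r$ has error at most $\varepsilon$ for every set $\mathcal X$ with at most $n$ indices. Define $R_k(n,\varepsilon)$ in the same way from $D^{k,r}$.

**Theorem 1** *There are absolute constants $C,\varepsilon_0>0$ such that, for all $n\ge5$, $0<\varepsilon\le\varepsilon_0$ and $k\ge3$,*

$$
\log\log n+\frac1{C\varepsilon^2}\ \le\ R_2(n,\varepsilon)\ \le\ R_T(n,\varepsilon)\ \le\ \log\log n+\frac C{\varepsilon^2}, \tag{3}
$$

$$
\frac{\max\{\log\log n,\ \frac12\log(1/\varepsilon)\}}{\log k}-C\ \le\ R_k(n,\varepsilon)\ \le\ \log\log n+C\log(1/\varepsilon). \tag{4}
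$$

The upper bounds follow from Theorems 3 and 4, and the lower bounds are proved in Sect. 5.

For the upper bounds we normalize the objective. It has the form $g(x,z)+\sum_ic_i\tau_i$ with $g$ affine and $c\ge0$. We may assume that $\zeta^0=0$ and $\zeta^*=1$. Indices with $c_ih_i\equiv0$ are omitted from all sums in Sects. 3 and 4. For the other indices we may assume $c_i=1$, since scaling $t_i$ and $f_i$ together does not affect the operators.

Now $g\ge0$ and $g+\sum_iH_i\ge1$ on $\mathcal P\cap\mathcal Z$. Let $\hat h_i:=\min\{h_i,1\}$, with homogenization $\hat H_i$. Truncating the terms at 1 preserves the second inequality, and concavity extends it to the convex hull. Hence

$$
g\ge0\quad\text{and}\quad g+\sum_i\hat H_i(p_i,q_i)\ge1\qquad\text{on }K^0. \tag{5}
$$

## 3 A low-dimensional game

For each index $i$ we define a game between a prover and an adversary. A position is a pair $(a,b)\in\mathbb R^2_+$, which stands for the term $ap_i+bq_i$. In one *move*, the prover chooses $A,B>0$ and pays the *price* $\Delta_i(A,B)$. The adversary then changes the position to $(a+A,b)$ or to $(a,b+B)$.

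The prover wants to reach a *target* $\mathcal G_i\subseteq\mathbb R^2_+$, which is closed under increasing coordinates. A triple $(a,b,c)$ is *$r$-winning* if from $(a,b)$ the prover can force the position into $\mathcal G_i$ within $r$ moves at total price at most $c$. Increasing the entries of an $r$-winning triple keeps it $r$-winning.

**Lemma 1** *Suppose that $g+\sum_i(a_ip_i+b_iq_i)\ge\gamma$ is valid for $K^0$ whenever $(a_i,b_i)\in\mathcal G_i$ for all $i$. Then*

$$
g+\sum_i(a_ip_i+b_iq_i+c_i\tau_i)\ge\gamma \tag{6}
$$

*is valid for $T^r$ whenever every $(a_i,b_i,c_i)$ is $r$-winning.*

*Proof* We use induction on the number of steps. The claim is that, once each index $i$ has been treated $r_i$ times, (6) is valid for every choice of $r_i$-winning triples. This holds initially because $\tau\ge0$.

Consider a step on $i$ and a triple $(a,b,c)$ that is $(r_i+1)$-winning but not $r_i$-winning. Let $(A,B)$ be the prover's first move, with price $\Delta$. Both $(a+A,b,c-\Delta)$ and $(a,b+B,c-\Delta)$ are $r_i$-winning. With the other triples fixed, they give two valid inequalities, and (2) turns these into (6). □

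### 3.1 Quadratic functions

For quadratic functions the prover has an explicit strategy.

**Theorem 2** *Suppose that every $f_i$ is quadratic or affine on $[\ell_i,u_i]$, and let $r\ge1$. Then $T^r$ has error at most $1/(r+1)$. No smaller bound holds for all $n$.*

*Proof* Here $H_i(p,q)=\kappa pq/(p+q)$ for some $\kappa>0$, and $\Delta_i(A,B)=(A+B)/\kappa$. Let $\mathcal G_i$ consist of the $(a,b)$ with $ap+bq\ge H_i(p,q)$ on $\mathbb R^2_+$. By (5), Lemma 1 applies with $\gamma=1$. By the Cauchy–Schwarz inequality, $\mathcal G_i$ contains $\kappa(j^2,l^2)/r^2$ whenever $j+l=r$.

Start at $(0,0)$. At the position $\kappa(j^2,l^2)/r^2$, play $(A,B)=\kappa(2j+1,2l+1)/r^2$. This raises $j$ or $l$ by one, at price $2(j+l+1)/r^2$. After $r$ moves the target is reached, at total price $1+1/r$. So $g+(1+1/r)\sum_i\tau_i\ge1$ on $T^r$. Since $g\ge0$, the objective is at least $r/(r+1)$ there.

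The last assertion is proved in Sect. 5.3. □

### 3.2 General concave functions

Let $\sigma\ge2$ bound the number of nonlinear indices with $\ell_i<x_i<u_i$ at any extreme point of $\operatorname{conv}(\mathcal P\cap\mathcal Z)$. One can always take $\sigma=\max\{2,n\}$. If $\mathcal P$ is defined by $\rho$ linear constraints besides $0\le x\le u$, one can take $\sigma=\max\{2,\rho\}$. In particular $\sigma=2$ works for every single node flow set.

**Theorem 3** *There is an absolute constant $C$ such that, for $0<\varepsilon<1$, the set $T^r$ has error at most $\varepsilon$ whenever $r\ge\log\log\sigma+C\varepsilon^{-2}$. Consequently $\bigcap_rT^r=\operatorname{conv}(\mathcal X)$.*

Let $\theta=2^{-L}$ with $L\ge5$ an integer. We fix an index and drop its subscript. Put

$$
I:=\{m:\hat h(m)\ge\theta/\sigma\},\qquad \mathcal G:=\{(a,b)\ge0:\ a(1-m)+bm\ge\hat h(m)\text{ for all }m\in I\}.
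$$

If $I$ is empty, every position is in the target. Otherwise $I$ is a compact subinterval of $(0,1)$, and we define

$$
P(m):=\frac{1-m}{\hat h(m)},\qquad Q(m):=\frac m{\hat h(m)},\qquad \Phi(a,b):=\min_{m\in I}\{aP(m)+bQ(m)\}.
$$

The target is $\{\Phi\ge1\}$. By concavity, $P$ is nonincreasing and $Q$ is nondecreasing. Also $H(P(m),Q(m))\ge1$. Since $H$ is monotone and homogeneous, any positive numbers $P,Q$ satisfy

$$
H(P,Q)\ge1\quad\Longrightarrow\quad\Delta(A,B)\le\max\{AP,BQ\}. \tag{7}
$$

The strategy has two phases. The first is a cheap binary search over the scales of $h$.

**Lemma 2** *From any position, the prover can force $\Phi\ge\theta^2$ within $\log\log\sigma+4L$ moves at total price at most $3\theta$.*

*Proof* To *query $m\in I$ with stake $\delta$* is to play $(A,B)=(\delta/P(m),\delta/Q(m))$. By (7), this costs at most $\delta$. A *block* is a closed subinterval of $I$ on which $P$ or $Q$ varies by a factor of at most 2. We track a cover by blocks of

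$$
U:=\{m\in I:aP(m)+bQ(m)<1\},
$$

a set that can only shrink during play.

The values of $P$ on $I\cap[0,\frac12]$ and of $Q$ on $I\cap[\frac12,1]$ lie in $[\frac12,\sigma/\theta]$. So $2\lceil\log(2\sigma/\theta)\rceil$ blocks cover $I$. This number is at most $2^J$ for an integer $J\le\log\log\sigma+\log(L+3)+2$.

Suppose that $2\nu$ blocks cover $U$. By ordering a minimal cover, we find $m\in I$ such that $\nu$ blocks cover the part of $U$ on each side of $m$. Query $m$ with stake $2^{-\lambda}$, where $\lambda\ge1$ is an integer. If the adversary increases $a$, then every $m'\le m$ that remains in $U$ satisfies $P(m)\le P(m')<2^\lambda P(m)$. These points are covered by $\lambda$ blocks. If the adversary increases $b$, the same argument applies to $Q$ and $m'\ge m$. In both cases $\nu+\lambda$ blocks cover the new $U$.

Do this for $j=J,J-1,\dots,1$ with $\lambda=L+j-1$. By induction, $2^j+2(L+j+1)$ blocks cover $U$ when $j$ queries remain. The stakes sum to at most $2\theta$, and at the end $2L+3$ blocks cover $U$.

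Now make one query with stake $\delta=\theta/(2L+3)$ for each of these blocks. Query the left endpoint if $P$ varies by a factor of at most 2 on the block, and the right endpoint otherwise. Whatever the reply, $aP+bQ\ge\delta/2\ge\theta^2$ on that block afterwards. The total number of moves is at most $J+2L+3\le\log\log\sigma+4L$. □

In the second phase the prover climbs the level curves of a smoothed version of $\Phi$, paying little more than the height gained. The proof is in the Appendix.

**Lemma 3** *From any position with $a,b>0$ and $\Phi(a,b)\ge\theta^2$, the prover can force $\Phi\ge1$ within $32/\theta^2$ moves at total price at most $1+6\theta$.*

*Proof of Theorem 3* Choose $\theta=2^{-L}$ with $\varepsilon/64<\theta\le\varepsilon/32$. Let $(a_i,b_i)\in\mathcal G_i$ for all $i$, and consider an extreme point of $\operatorname{conv}(\mathcal P\cap\mathcal Z)$. At most $\sigma$ indices have $\hat H_i>0$ there, and for these $a_ip_i+b_iq_i\ge\hat H_i-\theta/\sigma$. For the others $a_ip_i+b_iq_i\ge0=\hat H_i$. By (5), Lemma 1 applies with $\gamma=1-\theta$.

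By Lemmas 2 and 3, the triple $(\theta/n,\theta/n,1+9\theta)$ is $r$-winning for every index once $r\ge\log\log\sigma+4L+32/\theta^2$. Since $p_i+q_i\le1$, it follows that

$$
g+(1+9\theta)\sum_i\tau_i\ge1-2\theta\qquad\text{on }T^r.
$$

As $g\ge0$, the objective is at least $(1-2\theta)/(1+9\theta)\ge1-\varepsilon$. Finally, $\operatorname{conv}(\mathcal X)$ is a polyhedron [13], and letting $\varepsilon\to0$ shows that each of its defining inequalities holds on $\bigcap_rT^r$. □

## 4 Three-term disjunctions

A three-term disjunction can use any chord of $h_i$, whereas both chords of a two-term disjunction end at a variable bound. To exploit this, we start from (5) and gradually replace each term $\hat H_i$ by $\tau_i$. A pair $(\alpha,c)$ stands for the term $\alpha\hat H_i+c\tau_i$.

Let $S_0:=\{(\alpha,c):\alpha\ge1,\ c\ge0\}$. Let $S_{r+1}$ consist of all pairs that are componentwise at least $(\alpha''/\lambda,c'')$, where

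$$
(\alpha',c'),(\alpha'',c'')\in S_r,\qquad\lambda\ge1,\qquad c'\le c'',\qquad\lambda\alpha'+c'\le\alpha''+c''. \tag{8}
$$

**Lemma 4** *If $(\alpha_i,c_i)\in S_r$ for all $i$, then $g+\sum_i(\alpha_i\hat H_i+c_i\tau_i)\ge1$ on $D^{3,r}$.*

*Proof* As in Lemma 1, we argue one step at a time, starting from (5). Consider a step on $i$. Let $G$ be the sum of $g$ and the terms of the other indices, which is a concave function. Suppose that $G+\alpha\hat H_i+c\tau_i\ge1$ holds on $K$ for both pairs in (8), and let $\bar y\in\mathsf D^3_i(K)$.

Choose a linear form $Y(p,q)\ge\hat H_i(p,q)$ on $\mathbb R^2_+$ with equality at $(\bar p_i,\bar q_i)$. The set

$$
\{m\in[0,1]:\hat h_i(m)\ge Y(1-m,m)/\lambda\}
$$

is a closed interval, possibly empty. Let $M$ consist of its endpoints in $(0,1)$. Over this interval the chord of $h_i$ is at least $Y/\lambda$. Hence a point of $K$ that obeys $M$ satisfies $\hat H_i\le Y/\lambda$ or $Y\le\lambda\tau_i$.

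In the first case, $\alpha''\hat H_i+c''\tau_i\le\alpha''Y/\lambda+c''\tau_i$. In the second case,

$$
\alpha'\hat H_i+c'\tau_i\le\alpha'Y+c'\tau_i\le\alpha''Y/\lambda+c''\tau_i,
$$

because (8) gives the last inequality at $Y=0$ and at $Y=\lambda\tau_i$. So $G+\alpha''Y/\lambda+c''\tau_i\ge1$ at all points of $K$ that obey $M$. By concavity this holds on their convex hull. In particular it holds at $\bar y$, where $Y=\hat H_i$. □

**Theorem 4** *There is an absolute constant $C$ such that, for $n\ge2$ and $0<\varepsilon\le\frac12$, the set $D^{3,r}$ has error at most $\varepsilon$ whenever $r\ge\log\log n+C\log(1/\varepsilon)$.*

*Proof* We first show that, for $r\ge1$ and $\kappa=(3/4)^{r-1}$, the set $S_r$ contains

$$
E_\kappa(y):=\Big(\frac1{1+y},\ \frac{y(1+\kappa y)}{1+y}\Big)\qquad\text{for all }y\ge0 .
$$

For $r=1$, apply (8) to $(1,0)$ and $(1,y)$ with $\lambda=1+y$. For the induction step, take $(\alpha',c')=E_\kappa(y/2)$, $(\alpha'',c'')=E_\kappa(y)$ and $\lambda=1+\kappa y^2/4$. Then $c'\le c''$ and

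$$
\lambda\alpha'+c'=1+\frac{\kappa y^2}{2+y}\le1+\frac{\kappa y^2}{1+y}=\alpha''+c''.
$$

Put $\tilde y:=\lambda y+\kappa y^2/4$, so that $\alpha''/\lambda=1/(1+\tilde y)$. Since $\lambda\le\frac14+\frac34\lambda^2$,

$$
(1+\tilde y)c''=\lambda y+\lambda\kappa y^2\le\tilde y+\tfrac34\kappa\tilde y^2 .
$$

So $E_{3\kappa/4}(\tilde y)\in S_{r+1}$. As $y$ ranges over $[0,\infty)$, so does $\tilde y$, which proves the claim.

Let $\theta:=\varepsilon/4$. After $O(\log(1/\varepsilon))$ rounds we have $\kappa\le\theta^2/4$, and $y=4/\theta$ gives the pair $(\theta/4,1+\theta)$.

Next, apply (8) to $(\alpha,c)$ and $(\alpha,c+\delta)$ with $\lambda=1+\delta/\alpha$. This shows that one round leads from $(\alpha,c)$ to $(\alpha^2/\delta,c+\delta)$. Use $\delta=\theta,\theta/2,\theta/4,\dots$ in turn. By induction, after $j$ such rounds $\alpha\le\theta\,2^{-j-1-2^j}$ and $c\le1+3\theta$. For $j=\lceil\log\log n\rceil$ we get $\alpha\le\theta/n$.

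Since $\hat H_i\le1$, Lemma 4 gives $g+(1+3\theta)\sum_i\tau_i\ge1-\theta$. So the objective is at least $1-4\theta=1-\varepsilon$. □

## 5 Lower bounds

We construct points that survive many rounds, first for one index and then for many.

### 5.1 From one index to many

Fix a function $h$ as in Sect. 2. A *one-index set* has the form

$$
\mathcal L=\{(w,p,q,\tau):\ p,q,\tau\ge0,\ p+q=1,\ 0\le w_e\le\psi_e(q)\text{ for }e\in E\},
$$

where $E$ is finite and the $\psi_e$ are nonnegative and concave. We write $\mathcal L(\psi)$ if there is a single function $\psi$. The operators $\mathsf D^k$ and $\mathsf T$ for $h$ act on $\mathcal L$ by the same formulas as before. Let $\mathcal L^{k,r}$ be the result of applying $\mathsf D^k$ $r$ times.

We identify a vector having $p+q>0$ with its *normalized* multiple having $p+q=1$, so that sums represent convex combinations. Thus $y\in\mathcal L^{k,r+1}$ if and only if, for each $M$ with $|M|<k$, the vector $y$ is a sum of members of $\mathcal L^{k,r}$ that obey $M$. Multiplying the coordinates $w_e$ by factors in $[0,1]$ preserves membership in each $\mathcal L^{k,r}$.

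**Lemma 5** *For each nonlinear index $i$ of $\mathcal X$, let $\mathcal L_i$ be a one-index set for $h_i$. Let $\Psi:\prod_i\mathcal L_i\to K^0$ be affine in each argument separately, and suppose that it preserves the coordinates $(p_i,q_i,\tau_i)$. Then $\Psi$ maps $\prod_i\mathcal L_i^{k,r}$ into $D^{k,r}$. The analogous statement holds for tilting.*

*Proof* Suppose that $\Psi$ maps a product $\prod_i\mathcal M_i$ into $K$, and fix all arguments except the $i$th. The resulting affine map preserves convex combinations and the property of obeying $M$. So it sends $\mathsf D^k(\mathcal M_i)$ into $\mathsf D^k_i(K)$. It also pulls back any two premises of (2) valid for $K$ to premises valid for $\mathcal M_i$. So it sends $\mathsf T(\mathcal M_i)$ into $\mathsf T_i(K)$. Steps on the remaining indices do not change $K$, and induction on the steps completes the proof. □

**Lemma 6** *Let $\psi$ be concave and piecewise linear with $0\le\psi\le h\le1$. Suppose that a normalized point $(\bar w,\bar p,\bar q,\bar\tau)\in\mathcal L(\psi)$ with $\bar w>\bar\tau$ survives $r$ applications of $\mathsf D^k$, or of $\mathsf T$. Then there are instances, with all nonlinear functions equal to $h$, in which $r$ rounds of that operator leave at least the following fractions of the gap:*

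*(a) $\bar w-\bar\tau$, with two indices;*

*(b) $1-\bar\tau/\bar w-1/(2\sqrt{\nu\bar w})$, with $\nu+1$ indices, for any $\nu\ge1$.*

*Proof* For $\gamma>0$, minimize $x_0+\sum_{i=1}^\nu t_i$ subject to

$$
x_0+\sum_{i=1}^\nu\psi(x_i)\ge\gamma,\qquad 0\le x_0\le\gamma,\qquad 0\le x_i\le1,\quad t_i\ge h(x_i)\quad(i\in[\nu]).
$$

The constraints on $x$ define a polytope, and the indicator variables have no cost. We have $\zeta^*\ge\gamma$ and $\zeta^0\ge0$. So a surviving point of value $\zeta$ shows that at least the fraction $1-\zeta/\gamma$ is left.

Define $\Psi$ by setting all indicators to 1, $x_i=q_i$, $t_i=\tau_i$ and

$$
x_0=\mathbb E\Big(\gamma-\sum_iB_i\Big)^+,
$$

where the $B_i$ are independent Bernoulli variables with means $w_i$. This is affine in each $w_i$. By Jensen's inequality $x_0\ge\gamma-\sum_iw_i$, so Lemma 5 applies.

Use the given point in every argument. For (a), take $\nu=\gamma=1$, so that $x_0=1-\bar w$. For (b), take $\gamma=\nu\bar w$. Then $x_0=\frac12\mathbb E|\gamma-\sum_iB_i|\le\frac12\sqrt\gamma$. □

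### 5.2 Proof of the lower bounds in Theorem 1

In this subsection $\mathcal L=\mathcal L(h)$. If $H:=H(p,q)\ge1$, then

$$
(1,p,q,1)=(1,p/H,q/H,1)+(0,p-p/H,0,0)+(0,0,q-q/H,0). \tag{9}
$$

Each nonzero summand lies in $\mathcal L$ and obeys every $M$. So it lies in every $\mathcal L^{k,r}$.

The factor $\varepsilon^{-2}$ comes from a random walk. A point at depth $v$ below a linear piece of $h$ can escape any two-term disjunction by a step of length $O(v)$. It takes about $v^{-2}$ such steps to reach the end of the piece.

**Lemma 7** *Suppose that $H=1$ on the segment from $(\alpha,2\beta)$ to $(2\alpha,\beta)$, where $\alpha,\beta>0$. Let $0<v\le1$ and $rv^2\le1$. Then*

$$
\Big(1+\tfrac v3(1-rv^2),\ \tfrac{3+v}2\alpha,\ \tfrac{3+v}2\beta,\ 1\Big)\in\mathcal L^{2,r}.
$$

*Proof* By concavity $H(p,q)\le(p/\alpha+q/\beta)/3$, with equality on the cone over the segment. Put

$$
\omega(\xi):=\big(\tfrac{3+v+\xi}2\alpha,\ \tfrac{3+v-\xi}2\beta\big).
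$$

Call $\xi$ *admissible* if $\omega(\xi)\ge0$ and $H(\omega(\xi))\ge1$. For $|\xi|\le1$ we have $H(\omega(\xi))=1+v/3$, so $0$ is admissible. We show by induction on $r$ that

$$
y_r(\xi):=\big(1+\tfrac v3(1-\xi^2-rv^2)^+,\ \omega(\xi),\ 1\big)\in\mathcal L^{2,r}\qquad\text{for all admissible }\xi.
$$

The case $r=0$ follows from the values of $H$ just noted. Let $r\ge1$, and let $(P,Q)$ correspond to a breakpoint $m$ as in (1). If $y_r(\xi)$ obeys $\{m\}$, there is nothing to do, since it arises from $y_{r-1}(\xi)$ by lowering $w$.

Otherwise write $\omega(\xi)=(P+\alpha e_1,Q+\beta e_2)$ with $e_1,e_2>0$. Since $P/\alpha+Q/\beta\ge3$, we have $e_1+e_2\le v$. The points $\omega(\xi-2e_1)$ and $\omega(\xi+2e_2)$ are both at least $(P,Q)$, and each agrees with it in one coordinate. So both values are admissible, and the corresponding points obey $\{m\}$.

Let $\xi'$ take these two values with mean $\xi$. Then $\mathbb E\xi'^2=\xi^2+4e_1e_2\le\xi^2+v^2$. By convexity of the positive part, $\mathbb E\,y_{r-1}(\xi')$ equals $y_r(\xi)$ except for a possibly larger $w$. □

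The term $\log\log n$ comes from hiding many surviving points in one sum. One disjunction can then affect only a few of them.

**Lemma 8** *Let $\mu>0$ and $y^j=(1+\mu,p^j,q^j,1)\in\mathcal L^{k,r_0}$ for $j\in[N]$. Suppose that each $M$ with $|M|<k$ is obeyed by all but at most $k-1$ of these points. Then, for all $r\ge0$,*

$$
\Big(N+\mu(N+1-k^r)^+,\ \sum_jp^j,\ \sum_jq^j,\ N\Big)\in\mathcal L^{k,r_0+r}.
$$

*Proof* We use induction on $r$, for all such families at once. The case $r=0$ is convexity. Let $r\ge1$ and fix $M$. The function $H^M$ is a minimum of at most $k$ linear forms. Assign each point that obeys $M$ to a form whose value there is at most 1. This gives groups of sizes $N_1,\dots,N_k\ge0$ with $\sum_lN_l\ge N-k+1$.

The induction hypothesis turns each nonempty group into a member of $\mathcal L^{k,r_0+r-1}$ that obeys $M$. For each unassigned point, use (9). The sum of all these vectors has the required $p,q,\tau$, and its $w$-coordinate is

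$$
N+\mu\sum_l(N_l+1-k^{r-1})^+\ \ge\ N+\mu(N+1-k^r)^+ .\qquad\square
$$

For $\delta>0$ and an integer $J\ge1$, let $h_{\delta,J}$ be the piecewise linear interpolant of $\sqrt{m(1-m)}$ whose breakpoints correspond to the rays through

$$
V_j:=(e^{j\delta},e^{-j\delta}),\qquad|j|\le J.
$$

Its homogenization equals 1 on each segment $[V_{j-1},V_j]$, and it is at most $\sqrt{pq}$ everywhere. Below, $\nu:=n-1$.

*Proof of the lower bound in (3)* Let $r_0\ge1$ and $v:=1/(3\sqrt{r_0})$. Lemma 7 gives points of $\mathcal L^{2,r_0}$ with $\tau=1$ and $w=1+\mu$, where $\mu=8/(81\sqrt{r_0})$.

First take $h(m)=\min\{3m,1,3-3m\}$ and $\alpha=\beta=\frac13$. By Lemma 6(a), $r_0$ rounds leave at least $\mu/(1+v/3)\ge1/(12\sqrt{r_0})$. So $R_2(n,\varepsilon)\ge(12\varepsilon)^{-2}$ for small $\varepsilon$. This proves the claim when $\varepsilon<n^{-1/4}$, since then $\log\log n\le\log(4\log(1/\varepsilon))$.

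Now let $\varepsilon\ge n^{-1/4}$. Put $d:=\lfloor\log\log\nu\rfloor-1$ and $J:=2^d$, so that $2^J\le\sqrt\nu$. Take $h=h_{\ln2,J}$. For $-J<j\le J$, Lemma 7 with $\alpha=2^{j-1}$ and $\beta=2^{-j}$ gives a point $y^j$ with $p^j\le2^j$ and $q^j\le2^{1-j}$.

The pair $(P,Q)$ in (1) satisfies $PQ\ge1$. If $y^j$ does not obey $\{m\}$, then $P<p^j$ and $Q<q^j$, which gives $2^{j-1}<P<2^j$. This holds for at most one $j$. So Lemma 8 applies with $N=2J$ and $r=d$.

Since $\sum_j(p^j+q^j)\le2^{J+2}$, the resulting point of $\mathcal L^{2,r_0+d}$ satisfies, after normalization,

$$
\bar w/\bar\tau\ge1+\mu/2\qquad\text{and}\qquad\bar w\ge2^{-J-1}\ge1/(2\sqrt\nu).
$$

By Lemma 6(b), $r_0+d$ rounds leave at least $\mu/3-n^{-1/4}\ge1/(33\sqrt{r_0})-\varepsilon$. This exceeds $\varepsilon$ for $r_0=\lfloor(67\varepsilon)^{-2}\rfloor$. As $d\ge\log\log n-3$, the claim follows for small $\varepsilon$. □

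*Proof of the lower bound in (4)* Take $h=h_{\delta,J}$ with $J$ even. For each of the $J$ odd integers $j$ with $|j|<J$, let

$$
y^j:=\big(\cosh\delta,\ \tfrac12(V_{j-1}+V_{j+1}),\ 1\big).
$$

The midpoint equals $(\cosh\delta)V_j$, so $y^j\in\mathcal L$. Suppose that $M$ has no breakpoint strictly between the rays through $V_{j-1}$ and $V_{j+1}$. Then $H^M$ is linear between these rays and at most 1 at both points, so $y^j$ obeys $M$. These open sectors are disjoint, and so Lemma 8 applies with $r_0=0$ and $\mu=\cosh\delta-1$. Whenever $k^r\le J/2$, it gives a point of $\mathcal L^{k,r}$ with $\tau=J$ and $w\ge J(1+\mu/2)$.

For large $n$, take $\delta=\ln2$ and $J=2\lfloor\frac14\log\nu\rfloor$. Then $\mu=\frac14$, and again $\bar w\ge2^{-J-1}\ge1/(2\sqrt\nu)$. By Lemma 6(b), at least $\frac19-n^{-1/4}\ge\frac1{18}$ of the gap is left. Hence $R_k(n,\varepsilon)\ge\log_k\log n-C$. Bounded values of $n$ are absorbed in $C$.

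Next take $\delta=1/J$. Then $\mu\ge1/(2J^2)$ and $p^j+q^j\le5$. By Lemma 6(a), at least $1/(20J^2)$ of the gap is left. Taking the largest even $J$ with $20J^2<1/\varepsilon$ gives $R_k(n,\varepsilon)\ge\frac12\log_k(1/\varepsilon)-C$. □

### 5.3 Sharpness for quadratic functions

*Proof of the last assertion of Theorem 2* Let $h(m)=m(1-m)$, fix $\kappa>0$, and put $\rho:=1+1/(r+2\kappa)$. For integers $j,l\ge0$ define

$$
I_{j,l}:=\int_0^1m^{\kappa+j-1}(1-m)^{\kappa+l-1}\,dm,\qquad y_{j,l}:=(\rho I_{j+1,l+1},\ I_{j,l+1},\ I_{j+1,l},\ I_{j+1,l+1}).
$$

The recurrences for the beta function give $H(p,q)=(1+1/(j+l+2\kappa))\tau$ at $y_{j,l}$. So the points with $j+l=r$ satisfy $w=H(p,q)$. They lie in $\mathcal L(\psi)$, where $\psi$ interpolates $h$ at these points and at 0 and 1.

We have $y_{j,l}=y_{j+1,l}+y_{j,l+1}$. The $p$-coordinate of the first summand and the $q$-coordinate of the second both equal the $\tau$-coordinate of the sum. Using $p+q=1$, any premises of (2) can be written as $s+Ap\ge0$ and $s+Bq\ge0$ with $s$ linear. If they hold at both summands, then $s+(A+B)\tau\ge0$ holds at $y_{j,l}$.

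By induction, $y_{0,0}$ survives $r$ applications of $\mathsf T$. Now apply Lemma 6(b), letting first $\nu\to\infty$ and then $\kappa\to0$. The lower bound on the fraction left tends to $1/(r+1)$. □

## 6 Application to lot-sizing

In uncapacitated lot-sizing with demands $d_i\ge0$,

$$
\mathcal P=\Big\{x\ge0:\sum_{i\le l}x_i\ge\sum_{i\le l}d_i\text{ for }l\in[n]\Big\},\qquad\ell_i=0,\qquad u_i=\sum_{l\ge i}d_l.
$$

Here $K^0$ is explicit, because the $(\ell,S)$ inequalities describe the mixed-integer linear hull [3]. The tilted $(\ell,S)$ inequalities of [13] belong to the first round. We show that both summands in (3) are needed for this set, in two separate families of instances. The objective is $\sum_it_i$ throughout.

**Theorem 5** *There is a five-period instance with one nonlinear cost in which $D^{2,r}$ leaves at least the fraction $1/(15\sqrt r)$ of the gap, for every $r\ge1$.*

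*Proof* Let $d=(0,1,0,1,1)$ and $f_2(x)=\min\{2x,x+1,3\}$. Periods 1, 3, 4 and 5 have unit costs 2, 1, 1 and 0. Every feasible plan costs at least

$$
(1-x_2)^++(2-x_2)^++f_2(x_2)=3,
$$

and $x_2=3$ attains this, so $\zeta^*=3$. On $K^0$ the cost is at least $x_1+x_2+x_3+x_4\ge2$.

Here $h_2(m)=\min\{3m,1,3-3m\}$. Map $\mathcal L(h_2)$ into $K^0$ by setting all indicators to 1 and

$$
x_1=1-w,\qquad x_2=3q,\qquad x_3=x_4=\tfrac12(3-3q-w),\qquad x_5=1,\qquad t_2=3q+\tau,
$$

with $t_i=f_i(x_i)$ in the other periods. The image has cost $5-3w+\tau$. Apply Lemma 7 with $\alpha=\beta=\frac13$ and $v=1/(3\sqrt r)$, and then Lemma 5. This gives a point of $D^{2,r}$ with cost

$$
3-\frac{v-3rv^3}{3+v}\le3-\frac1{15\sqrt r}.\qquad\square
$$

Spatial branching at $x_2=1$ and $x_2=2$ solves this instance with three leaves. Yet no finite number of rounds of tilted or two-term cuts solves it.

For the dependence on $n$, we need a point that contributes to many demand constraints at once.

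**Lemma 9** *Let $h\not\equiv0$, let $E\subset(0,1)$ be finite, and let $\mathcal L$ be the one-index set with $\psi_e(q)=\min\{(1-q)/(1-e),\,q/e\}$. For all $p,q,\tau\ge0$ with $p+q>0$, the set $\mathcal L^{2,r}$ contains the point with*

$$
w_e=\min\{H^{\{e\}}(p,q),\ 2^{-r}\tau\}/h(e)\qquad(e\in E).
$$

*Proof* The case $r=0$ is clear. Let $r\ge1$, fix a breakpoint $m$, and write $(P_m,Q_m)$ for its pair in (1). If the point obeys $\{m\}$, use the induction hypothesis and lower $w$. Otherwise $p>P_m\tau$ and $q>Q_m\tau$, and we split

$$
(p,q,\tau)=\big(\tfrac12P_m\tau,\ q-\tfrac12Q_m\tau,\ \tfrac12\tau\big)+\big(p-\tfrac12P_m\tau,\ \tfrac12Q_m\tau,\ \tfrac12\tau\big).
$$

Both parts obey $\{m\}$. Give them the $w$-coordinates provided by the induction hypothesis.

For $e\ge m$ we have $P_e\le P_m$, so each part $(p',q',\tau/2)$ satisfies $p'/P_e\ge\tau/2$. It therefore has $h(e)w_e=\min\{q'/Q_e,2^{-r}\tau\}$. The two values sum to at least $\min\{q/Q_e,2^{-r}\tau\}$, which is enough. The case $e\le m$ is symmetric. □

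**Theorem 6** *For every $N\ge4$ there is an instance with $2N$ periods, and with linear and logarithmic costs, that has the following property. If $b\ge1$ is an integer and $r\le\log\log N-b$, then $D^{2,r}$ closes at most the fraction $(2b+20)2^{-b}$ of the gap.*

*Proof* Stage $j\in[N]$ consists of two periods. The first has demand 0 and cost $F_j(x):=\log(1+2^{1-j}x)$ for $x\ge0$. The second has demand $2^{j-1}$ and unit cost $2^{2-j}$. Both have the upper bound $U_j:=2^N-2^{j-1}$.

Let $X_j$ be the cumulative production through stage $j$ in a feasible plan, so that $1+X_j\ge2^j$. Since $F_j$ is subadditive and $F_j(x)\le2^{2-j}x$, stage $j$ costs at least

$$
F_j(X_j-X_{j-1})\ge\log\frac{1+X_j}{1+X_{j-1}}.
$$

Summing gives $\zeta^*\ge N$. Also $\zeta^0\ge0$.

For $j\le l\le N-2$, put $e_{jl}:=2^l/U_j\in(0,1)$. For the first period of stage $j$, take the one-index set of Lemma 9 with the points $e_{jl}$. Its coordinates $w_{jl}$ lie in $[0,1]$, and the production $U_jq_j$ in that period is at least $2^lw_{jl}$.

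Define $\Psi$ as follows. All indicators equal 1, and linear costs are paid exactly. For $l\le N-2$, the second period of stage $l$ produces $2^l\pi_l$, where

$$
\pi_l:=\prod_{j\le l}(1-w_{jl}).
$$

The second periods of the last two stages produce at their upper bounds. This costs 8 and meets the cumulative demands of those stages. Since $\pi_l+\sum_{j\le l}w_{jl}\ge1$, all other demands are met as well. So Lemma 5 applies.

Let $\tau:=b2^{-b}\le\frac12$ and $\rho:=2^{-r}\tau$. In stage $j$ choose $\tau_j=\tau$ and $q_j=\tau/F_j(U_j)\le\tau$, so that the first period is charged $2\tau$. We have $F_j(2^l)\le l-j+2$, and this also bounds the height of $F_j$ above its secant at $2^l$. By concavity $q_j/e_{jl}\ge\tau/F_j(2^l)$, and clearly $p_j\ge\tau$. So Lemma 9 allows $w_{jl}=\rho/(l-j+2)$. Then

$$
\pi_l\le\exp\Big(-\rho\sum_{i=2}^{l+1}\frac1i\Big)\le(2/l)^\rho\qquad\text{and}\qquad\sum_l\pi_l\le\frac{2^\rho N^{1-\rho}}{1-\rho}\le3N^{1-\rho}.
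$$

The resulting point of $D^{2,r}$ costs

$$
2\tau N+4\sum_l\pi_l+8\le(2\tau+20N^{-\rho})N.
$$

Finally, $\rho\log N\ge\tau2^b=b$, so $N^{-\rho}\le2^{-b}$. □

In all instances of Sects. 5 and 6, each nonlinear variable attains both of its bounds on $\mathcal X$. Tightening these bounds by feasibility arguments therefore changes nothing.

## 7 Conclusion

We have determined, up to the constants in Theorem 1, the worst-case number of rounds in which tilted and spatial disjunctive cuts convexify separable concave constraints with indicator variables. Two suggestions for computation follow. Tilting the same variable repeatedly can recover the whole convex hull in the limit, with each tilt in closed form. If a cut-generating linear program is to be solved anyway, a three-term disjunction has a much better guarantee than a two-term one.

We have not tested these suggestions. A round may contain very many cuts, so our results do not bound running time. It would be interesting to find selection rules that achieve similar rates with few cuts, and to obtain sharp bounds when the variables $t_i$ also appear in the linear constraints.

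## Appendix: Proof of Lemma 3

We first smooth $\Phi$, then bound the price of one move, and finally choose a sequence of levels. Put $\varphi^*:=(1+\theta)/(1-\theta)$.

**Lemma 10** *There is a concave, positively homogeneous, continuously differentiable function $F$ on the open quadrant with positive partial derivatives such that $\Phi\le F\le\varphi^*\Phi$ and $\ln(aF_a/(bF_b))$ is a $(2/\theta)$-Lipschitz function of $\lambda:=\ln(a/b)$. Moreover, $H(\nabla F)\ge1$ everywhere.*

*Proof* Let $\xi$ have the density $\chi(\xi)=e^{-|\xi|/\theta}/(2\theta)$, and put

$$
F(a,b):=(1+\theta)\,\mathbb E\,\Phi(ae^\xi,b).
$$

This function is concave and homogeneous. The ratio $\Phi(ae^\xi,b)/\Phi(a,b)$ lies between $e^{-|\xi|}$ and $e^{|\xi|}$. These have means $1/(1+\theta)$ and $1/(1-\theta)$, which gives the bounds on $F$.

Outside countably many rays, the partial derivatives of $\Phi$ exist. They are functions $\phi_1(\lambda)$ and $\phi_2(\lambda)$ that lie between positive constants. Differentiating under the integral gives

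$$
aF_a=(1+\theta)b\int e^y\phi_1(y)\chi(y-\lambda)\,dy,\qquad bF_b=(1+\theta)b\int\phi_2(y)\chi(y-\lambda)\,dy .
$$

Since $\ln\chi$ is $(1/\theta)$-Lipschitz, so is the logarithm of each integral as a function of $\lambda$. This proves the assertions on the derivatives.

Let $(P,Q)$ be a gradient of $F$. By concavity and homogeneity, $aP+bQ\ge F(a,b)\ge\Phi(a,b)$ for all $a,b>0$. By separation, $(P,Q)$ lies in $\operatorname{conv}\{(P(m),Q(m)):m\in I\}+\mathbb R^2_+$. On this set $H\ge1$. □

**Lemma 11** *Let $a,b>0$, $\varphi=F(a,b)$ and $\varphi'=\varphi e^\delta$, where $0<\delta\le\theta/8$. There is a move of price at most $(\varphi'-\varphi)(1+18\delta/\theta)$ after which $F=\varphi'$, whatever the reply.*

*Proof* Since $F\ge\Phi$, the function $F$ is unbounded in each variable. So there are $A,B>0$ with $F(a+A,b)=F(a,b+B)=\varphi'$.

Put $\alpha:=aF_a/F$ and $\beta:=bF_b/F$, so that $\alpha+\beta=1$. By Lemma 10, $|d\beta/d\lambda|\le2\alpha\beta/\theta$ almost everywhere. Along the segment from $(a,b)$ to $(a+A,b)$ we have $d\ln F=\alpha|d\lambda|$. Along the segment to $(a,b+B)$ we have $d\ln F=\beta|d\lambda|$. On each segment $\ln F$ increases by $\delta$. Hence $\beta$ stays within $\kappa:=2\delta/\theta\le\frac14$ of its initial value $\beta_0$ on both.

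The properties in Lemma 10 are symmetric in the two variables, so we may assume that $\beta_0\ge\frac12$. Let $(P,Q):=\nabla F(a+A,b)$. Concavity gives $AP\le\varphi'-\varphi$. The bounds on $\beta$ give

$$
bQ\le(\beta_0+\kappa)\varphi e^\delta\qquad\text{and}\qquad\ln(1+B/b)\le\frac\delta{\beta_0-\kappa}\le4\delta .
$$

Using $e^y-1\le ye^y$ and $\delta\le\kappa/64$, we obtain

$$
BQ\le\varphi\delta\,e^{5\delta}\,\frac{\beta_0+\kappa}{\beta_0-\kappa}\le(\varphi'-\varphi)\Big(1+\frac\kappa{10}\Big)(1+8\kappa)\le(\varphi'-\varphi)(1+9\kappa).
$$

Since $H(P,Q)\ge1$, the claim follows from (7). □

*Proof of Lemma 3* Let $R:=32/\theta^2$, $j_0:=16/\theta$ and $\varphi_j:=\varphi^*(j/R)^2$. Initially $F\ge\Phi\ge\theta^2\ge\varphi_{j_0}$. Larger positions only help the prover, so we may scale the position down until $F=\varphi_{j_0}$.

For $j_0\le j<R$ we have $\ln(\varphi_{j+1}/\varphi_j)\le2/j\le\theta/8$. So Lemma 11 leads from level $\varphi_j$ to level $\varphi_{j+1}$ in one move. After fewer than $R$ moves $F=\varphi^*$, and hence $\Phi\ge1$.

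Since $\varphi_{j+1}-\varphi_j\le3j\varphi^*/R^2$ and $\theta\le1/32$, the total price is at most

$$
\sum_{j=j_0}^{R-1}(\varphi_{j+1}-\varphi_j)\Big(1+\frac{36}{j\theta}\Big)\le\varphi^*\Big(1+\frac{108}{R\theta}\Big)=\frac{1+\theta}{1-\theta}\Big(1+\frac{27}8\theta\Big)\le1+6\theta.\qquad\square
$$
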